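# The worst-case complexity of solving nonlinear systems with uniform P-functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Global convergence of Newton-type methods for multilinear systems with $\mathcal M$-tensors, and for complementarity problems, is often derived from the P-function property. We determine how much this property guarantees about the cost of finding a solution. Consider uniform P-functions on $\Re^n$, $n\ge2$, with modulus one and a zero in $[-1,1]^n$, such that the function and its Jacobian are $\kappa$-Lipschitz. There is an absolute constant $C$ such that, for $\log\kappa\ge Cn^4$ and $1/\kappa\le\varepsilon\le1/32$, the worst-case number of evaluations needed to locate the zero within $\varepsilon$ lies between
$$\Big(\frac{\log\kappa}{Cn^4}\Big)^{n-1}\log\frac1\varepsilon\qquad\text{and}\qquad(Cn\log\kappa)^{n-1}\log\frac1\varepsilon .$$
Hence no method for this class is polynomial in $n$ and $\log\kappa$. The lower bound holds for randomized methods that use derivatives of all orders, even when every minor of the Jacobian is positive. The upper bound is achieved by nested bisection. When the function is given by an explicit program, the problem is at least as hard as Sink-of-Verifiable-Line.

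**Keywords** P-function · Newton's method · oracle complexity · complementarity problem · total positivity

**Mathematics Subject Classification (2020)** 65H10 · 90C33 · 90C60 · 68Q17

## 1 Introduction

Let $\Re^n$ be equipped with the maximum norm $\|\cdot\|$, and write $[n]:=\{1,\dots,n\}$. A map $F:\Re^n\to\Re^n$ is a *P-function* if $\max_i(x_i-y_i)(F_i(x)-F_i(y))>0$ whenever $x\ne y$. It is a *uniform P-function with modulus* $c>0$ if
$$\max_{i\in[n]}\,(x_i-y_i)\big(F_i(x)-F_i(y)\big)\ge c\|x-y\|^2,\qquad x,y\in\Re^n. \tag{1.1}$$
These maps are nonlinear counterparts of P-matrices, the matrices whose principal minors are all positive; see [9,12,17].

This paper studies the cost of solving
$$F(x)=0 \tag{1.2}$$
for such maps. Let $\mathcal P(n,\kappa)$ be the class of $C^2$ maps $F:\Re^n\to\Re^n$ such that

- $F$ satisfies (1.1) with $c=1$;
- $F$ and its Jacobian $F'$ are Lipschitz continuous with constant $\kappa$;
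- the unique solution $x^*$ of (1.2) satisfies $\|x^*\|\le1$.

Our motivation is the work of He, Ling, Qi and Zhou [13] on the multilinear system $\mathcal Ax^{m-1}=b$, with $\mathcal A$ a nonsingular $\mathcal M$-tensor and $b>0$. They change variables so that the system is defined by a P-function on the positive orthant, and then prove that a regularized Newton method converges globally and quadratically. The same approach is widely used for complementarity problems [8,9,18]. Such theorems do not bound the number of steps taken before quadratic convergence begins. It is therefore natural to ask whether the P-function property makes a system solvable with a number of evaluations polynomial in $n$, $\log\kappa$ and $\log(1/\varepsilon)$.

The answer is positive for two basic families of uniform P-functions. Strongly monotone maps can be treated by the ellipsoid method [16]. Maps $x-f(x)$, with $f$ a contraction in the maximum norm, are covered by a theorem of Chen, Li and Yannakakis [5]. For linear complementarity problems with P-matrices, interior point bounds depend polynomially on a condition measure rather than on its logarithm; see [6].

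Exponential lower bounds are known for Brouwer fixed points [14] and continuous local search [15], which do not require the P-function property. For unique sink orientations of cubes, a discrete analogue of P-functions, Schurr and Szabó [20] proved an almost quadratic deterministic lower bound. For Tarski fixed points there are a squared-logarithmic lower bound in the plane [7] and a recent cryptographic hardness result [2]. The work closest to ours is that of Fearnley, Gordon, Mehta and Savani [10]. They prove hardness of a discrete problem in which the subproblems along *one* ordering of the variables are uniquely solvable. A uniform P-function has this property along *every* ordering. To our knowledge, no superpolynomial lower bound was known for P-functions.

We answer the question in the negative. A *query* at $x$ returns the germ of $F$ at $x$, and in particular its value and all its derivatives. Let $\operatorname{comp}(n,\kappa,\varepsilon)$ be the least $Q$ such that some randomized algorithm, using at most $Q$ queries, returns for every $F\in\mathcal P(n,\kappa)$ a point within $\varepsilon$ of $x^*$ with probability at least $1/2$. We prove that, for an absolute constant $C$,
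$$\Big(\frac{\log\kappa}{Cn^4}\Big)^{n-1}\log\frac1\varepsilon\ \le\ \operatorname{comp}(n,\kappa,\varepsilon)\ \le\ (Cn\log\kappa)^{n-1}\log\frac1\varepsilon \tag{1.3}$$
whenever $n\ge2$, $\log\kappa\ge Cn^4$ and $1/\kappa\le\varepsilon\le1/32$. Thus exponentially many queries are needed for constant accuracy, already when $\kappa$ has $O(n^4)$ bits. For each fixed $n$, the two bounds agree up to a constant factor.

The paper is arranged as follows. Section 2 shows that one linear change of variables and equations turns uniformly positive *leading* principal minors of a bounded Jacobian into the uniform P-function property. This closes the gap between one ordering and all orderings. Section 3 proves the lower bound, and Section 4 proves the upper bound. Section 5 treats functions given by explicit programs, and Section 6 discusses the scope of the results.

**Notation.** Matrices carry the norm induced by $\|\cdot\|$, so a minor of order $r$ of $H$ has absolute value at most $\|H\|^r$. The submatrix with rows $I$ and columns $J$ is $H_{IJ}$. A matrix is *totally positive* if all its minors are positive. We write $x_{>j}:=(x_{j+1},\dots,x_n)$, and $\mathbf e_k$ is the $k$-th coordinate vector. Logarithms have base 2, and constants in $O(\cdot)$ are absolute. Throughout, $n\ge2$.

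## 2 An equivalent formulation by P-functions

In this section, we show how to rewrite a large class of systems in the form (1.2) with a uniform P-function. We use the following classical result.

**Theorem 2.1** ([12,17]; see also [9]) *If $F:\Re^n\to\Re^n$ is continuously differentiable and $F'(x)$ is a P-matrix for every $x$, then $F$ is a P-function.*

Note also that (1.1) implies $\|F(x)-F(y)\|\ge c\|x-y\|$. A continuous uniform P-function is therefore injective with closed image. Its image is open by invariance of domain, so it is a bijection.

Let $V$ be the Vandermonde matrix with entries $V_{jk}=k^{j-1}$, and put $\Gamma:=n^{n^2}$. Every minor of order $r$ taken from the first $r$ rows of $V$ is a positive integer. The row and column sums of $V$ are at most $n^n$. Together with Cramer's rule, this shows that $\Gamma$ bounds the absolute values of all minors of $V$ and the norms of $V$, $V^\top$, $V^{-1}$ and $V^{-\top}$.

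**Lemma 2.1** *Let $g:\Re^n\to\Re^n$ be continuously differentiable, and let $B\ge1$. Suppose that, for every $\xi$, we have $\|g'(\xi)\|\le B$ and all leading principal minors of $g'(\xi)$ are at least $1$. Define*
$$\mu:=4\Gamma^2(8B)^n,\qquad D:=\operatorname{diag}(\mu^{n-1},\dots,\mu,1),\qquad T:=DV,\qquad G(x):=T^\top g(Tx).$$
*Then $G'(x)$ is totally positive and $\|G'(x)\|\le\mu^{2n-1}$ for every $x$. Moreover, $G$ is a uniform P-function with modulus $\mu^{-2n-2}$.*

*Proof* We have $\|G'(x)\|\le\Gamma^2B\mu^{2n-2}\le\mu^{2n-1}$. We first show that
$$G'(x)+E\ \text{ is totally positive whenever }\ \|E\|\le1/\mu. \tag{2.1}$$
Write $G'(x)+E=T^\top HT$, where $H:=g'(Tx)+T^{-\top}ET^{-1}$. The second summand has norm at most $\Gamma^2/\mu\le1$, so $\|H\|\le2B$. By multilinearity in the rows, corresponding minors of $H$ and $g'(Tx)$ differ by at most $n(2B)^{n-1}\Gamma^2/\mu\le1/2$. Hence the leading principal minors of $H$ are at least $1/2$.

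Let $\alpha,\beta\subseteq[n]$ have $r$ elements each, and put $d_I:=\prod_{i\in I}D_{ii}$. The Cauchy–Binet formula gives
$$\det(T^\top HT)_{\alpha\beta}=\sum_{|I|=|J|=r}d_Id_J\,\det V_{I\alpha}\,\det H_{IJ}\,\det V_{J\beta}.$$
The term with $I=J=[r]$ is at least $d_{[r]}^2/2$. For $I\ne[r]$ we have $d_I\le d_{[r]}/\mu$. The remaining terms therefore have total absolute value at most
$$4^n\Gamma^2(2B)^nd_{[r]}^2/\mu=d_{[r]}^2/4.$$
This proves (2.1).

Now let $x\ne y$, put $h:=x-y$, and choose $k$ with $|h_k|=\|h\|$. Set $\gamma:=1/(2\mu^{2n})$. Let $\tilde h$ be obtained from $h$ by replacing all entries of absolute value less than $\gamma\|h\|$ by zero. The matrix
$$E:=-\mu^{-1}\operatorname{sign}(h_k)\operatorname{sign}(\tilde h)\,\mathbf e_k^\top$$
satisfies $\|E\|\le1/\mu$ and $E\tilde h=-\mu^{-1}\|h\|\operatorname{sign}(\tilde h)$.

By (2.1) and Theorem 2.1, the map $v\mapsto G(v)+Ev$ is a P-function. Applying this to $y+\tilde h$ and $y$, we find an index $i$ with
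$$|h_i|\ge\gamma\|h\|\qquad\text{and}\qquad\operatorname{sign}(h_i)\big(G_i(y+\tilde h)-G_i(y)\big)>\|h\|/\mu.$$
Since $|G_i(x)-G_i(y+\tilde h)|\le\mu^{2n-1}\gamma\|h\|=\|h\|/(2\mu)$, it follows that
$$h_i\big(G_i(x)-G_i(y)\big)\ge\frac{\gamma}{2\mu}\|h\|^2\ge\mu^{-2n-2}\|h\|^2.\qquad\square$$

**Remark 2.1** Samuelson [19] proposed nonvanishing leading principal minors as a criterion for injectivity. Gale and Nikaidô [12] refuted it and introduced the P-matrix criterion. Lemma 2.1 shows that, under uniform bounds, the first condition reduces to the second. The use of a graded diagonal scaling to make leading minors dominate goes back to Fisher and Fuller [11].

We now construct the maps to which Lemma 2.1 will be applied. Fix a nondecreasing $C^2$ function $\sigma$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $|\sigma'|\le2$ and $|\sigma''|\le6$. One choice is $10s^3-15s^4+6s^5$ on $[0,1]$. Compressing this function slightly and mollifying it gives a $C^\infty$ choice.

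**Definition 2.1** Let $\ell\ge n^2$ be an integer. A number $\eta$ and $C^2$ functions $z_1,\dots,z_n:\Re^n\to[0,1]$ are *$\ell$-admissible* if $2^{-\ell}\le\eta\le1/4$, each $z_j(\xi)$ depends only on $\xi_{>j}$, and all first and second partial derivatives of the $z_j$ are bounded in absolute value by $2^\ell$. In particular, $z_n$ is a constant.

Given such data, put
$$u_j(\xi):=\xi_j-z_j(\xi),\qquad\psi(s):=4n\,\sigma\Big(\frac{s+\eta}{2\eta}\Big)-2n.$$
Define successively, for $j=1,\dots,n$,
$$q_j:=n+1-j-\sum_{i<j}g_i^2,\qquad g_j:=\xi_j+\sigma(q_j)\psi(u_j). \tag{2.2}$$
The factor $\psi(u_j)$ tells on which side of its target $z_j$ the variable $\xi_j$ lies. The factor $\sigma(q_j)$ hides this information unless all earlier variables are close to their targets.

**Lemma 2.2** *For $\ell$-admissible data, the map $g$ in (2.2) has the following properties.*

(i) *All leading principal minors of $g'$ are at least $1$. The first and second partial derivatives of $g$ are bounded by $2^{O(\ell)}$.*

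(ii) *If $q_j(\xi)\ge0$, then $\sigma(q_i(\xi))=1$ and $|u_i(\xi)|<\eta$ for all $i<j$. Consequently, if $|u_i(\xi)|\ge\eta$ for some $i<j$, then $\sigma(q_j)$ vanishes near $\xi$.*

(iii) *If $g(\xi)=0$, then $|u_j(\xi)|<\eta$ for all $j$.*

*Proof* (i). Differentiating (2.2) gives $Lg'=U$, where $L$ is unit lower triangular and
$$L_{ji}=2\psi(u_j)\sigma'(q_j)g_i\quad(i<j),\qquad \mathbf e_j^\top U=\mathbf e_j^\top+\sigma(q_j)\psi'(u_j)\nabla u_j^\top.$$
Since $z_j$ depends only on $\xi_{>j}$, the matrix $U$ is upper triangular, with $U_{jj}=1+\sigma(q_j)\psi'(u_j)\ge1$. The leading principal minor of order $r$ of $g'=L^{-1}U$ is thus $U_{11}\cdots U_{rr}\ge1$.

Wherever $\sigma'(q_j)$ or $\sigma''(q_j)$ is nonzero, we have $|g_i|\le n$ for $i<j$. Hence $|L_{ji}|\le8n^2$, and forward substitution gives $\|L^{-1}\|\le(9n^2)^n=2^{O(\ell)}$. Also $\|U\|\le2^{O(\ell)}$, so $\|g'\|\le2^{O(\ell)}$. The same observations bound the first partial derivatives of $L$ and $U$ by $2^{O(\ell)}$. The bound on the second derivatives follows from
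$$\partial_kg'=L^{-1}\big(\partial_kU-(\partial_kL)g'\big).$$

(ii). Suppose that $\sigma(q_i)=1$. If $u_i\ge\eta$, then $\xi_i\ge0$ and $g_i\ge2n$. If $u_i\le-\eta$, then $\xi_i\le1$ and $g_i\le1-2n$. Therefore
$$\sigma(q_i)=1\ \text{ and }\ |g_i|<n\quad\Longrightarrow\quad|u_i|<\eta. \tag{2.3}$$
If $q_j\ge0$ and $i<j$, then $q_i\ge q_j+1\ge1$ and $g_i^2\le n-1$, so (2.3) applies. The last assertion of (ii) follows from the continuity of $q_j$.

(iii). At a zero of $g$, every $q_j$ is at least $1$, and (2.3) applies again. $\square$

**Proposition 2.1** *Given $n$ and $\ell\ge n^2$, one can compute, in time polynomial in $\ell$, a rational number $\nu>0$, an invertible rational matrix $S$ and a rational vector $w$ with $\|w\|=1$, such that the following holds. For all $\ell$-admissible data, the map*
$$F(x):=\nu S^\top g(Sx) \tag{2.4}$$
*belongs to $\mathcal P(n,2^{O(n^2\ell)})$, its Jacobian is totally positive everywhere, and its zero satisfies*
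$$\|x^*-\tfrac12z_nw\|\le\eta. \tag{2.5}$$

*Proof* By Lemma 2.2(i), we may apply Lemma 2.1 with $B=2^{c\ell}$ for a suitable absolute integer $c\ge1$. Then $\log\mu=O(n\ell)$. Put
$$y:=V^{-1}\mathbf e_n,\qquad\lambda:=2\|y\|,\qquad w:=y/\|y\|,\qquad S:=\lambda T,\qquad\nu:=\lambda^{-2}\mu^{2n+2}.$$
Note that $2/\Gamma\le\lambda\le2\Gamma$. Since $F(x)=\lambda^{-1}\mu^{2n+2}G(\lambda x)$, the map $F$ has modulus $1$ and a totally positive Jacobian. By Lemma 2.2(i), its first and second derivatives are bounded by $\mu^{O(n)}=2^{O(n^2\ell)}$.

Let $\xi^*:=Sx^*$. Lemma 2.2(iii) gives $\|\xi^*\|\le2$ and $|\xi_n^*-z_n|<\eta$. We have $x^*=\lambda^{-1}V^{-1}D^{-1}\xi^*$ and $\|D^{-1}\xi^*-\xi^*_n\mathbf e_n\|\le2/\mu$. Hence
$$\|x^*-\tfrac12\xi_n^*w\|\le\Gamma^2/\mu\le\eta/2.$$
This proves (2.5), which implies $\|x^*\|\le1$. $\square$

## 3 An exponential lower bound

In this section, we choose the targets $z_j$ at random and show that each additional variable multiplies the cost of solving (1.2). Fix an integer $K\ge2$ and set
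$$Q:=K^n,\qquad\eta:=\frac1{80\,n\,2^n3^K},\qquad\delta_j:=\Big(\frac{\eta}{20nQ}\Big)^{n-j},\qquad\rho_j:=\frac{\eta\delta_j}{4n}.$$

The function $\theta(s):=\sigma(s+1)-\sigma(s)$ is nonnegative and vanishes outside $(-1,1)$. Its integer translates sum to $1$. Define
$$z_j(\xi):=\sum_{v=(v_{j+1},\dots,v_n)\in\mathbb Z^{n-j}}a_{j,v}\prod_{i>j}\theta\Big(\frac{\xi_i}{\delta_j}-v_i\Big)\quad(j<n),\qquad z_n:=a_n, \tag{3.1}$$
where all the coefficients $a_{j,v}$ and $a_n$ are independent and uniform on $[0,1]$. We call the coefficients of $z_j$ the *coefficients of level $j$*.

We have $\sum_{v\in\mathbb Z}|\theta'(s-v)|\le4$ and $\sum_{v\in\mathbb Z}|\theta''(s-v)|\le12$. So the first and second partial derivatives of $z_j$ are bounded by $4/\delta_j$ and $16/\delta_j^2$, respectively. Since $\log(1/\delta_1)=O(n^2K)$, all realizations are $\ell$-admissible for one $\ell=O(n^2K)$. Writing $\operatorname{dist}_j(\xi,\xi'):=\max_{i\ge j}|\xi_i-\xi_i'|$, we also obtain
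$$\operatorname{dist}_j(\xi,\xi')\le\rho_j\quad\Longrightarrow\quad|u_j(\xi)-u_j(\xi')|\le\eta. \tag{3.2}$$

Let $F$ be given by (2.4). As $\nu$ and $S$ do not depend on the coefficients, a query to $F$ at $x$ is equivalent to a query to $g$ at $\xi=Sx$. We classify the members of any sequence of at most $Q$ queries to $g$ as follows.

**Definition 3.1** Every query is a *probe of level $1$*. A probe $\xi$ of level $j$ is a *hit* if $|u_j(\xi)|\le2\eta$. Otherwise it is a positive or negative *miss*, according to the sign of $u_j(\xi)$. For $j<n$, a hit $\xi$ of level $j$ is *fresh* if $\operatorname{dist}_{j+1}(\xi,\xi')>4\delta_j$ for every earlier hit $\xi'$ of level $j$. The *probes of level $j+1$* are the fresh hits of level $j$.

Whether a query is a probe of level $j$ is determined by the queries made so far and the coefficients of levels below $j$.

**Lemma 3.1** *Suppose that a query $\xi$ satisfies $|u_i(\xi)|<\eta$ for all $i<j$. Then some probe $\xi'$ of level $j$, made no later than $\xi$, satisfies $\operatorname{dist}_j(\xi,\xi')\le\rho_j$.*

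*Proof* For $j=1$, take $\xi'=\xi$. Assume the statement for some $j<n$, and suppose in addition that $|u_j(\xi)|<\eta$. By (3.2), the probe $\xi'$ is a hit. A hit that is not fresh lies within $4\delta_j$ of an earlier hit with respect to $\operatorname{dist}_{j+1}$. Following at most $Q$ such links from $\xi'$, we reach a fresh hit $\xi''$ with
$$\operatorname{dist}_{j+1}(\xi,\xi'')\le\rho_j+4Q\delta_j\le5Q\delta_j=\rho_{j+1}.\qquad\square$$

**Lemma 3.2** *Fix a level $j$ and the coefficients of all other levels. The answer to each query is determined by the queries made so far and the following information about the probes of level $j$ among them:*

(a) *the outcome of each probe, namely hit, positive miss or negative miss;*

(b) *for each hit $\xi'$, the coefficients $a_{j,v}$ with $\|\delta_jv-\xi'_{>j}\|\le2\delta_j$, or the number $a_n$ if $j=n$.*

*Proof* The function $z_j$ enters (2.2) only through the product $\sigma(q_j)\psi(u_j)$. It suffices to determine the germ of this product at the query $\xi$. If $|u_i(\xi)|\ge\eta$ for some $i<j$, the germ is zero by Lemma 2.2(ii).

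Otherwise, let $\xi'$ be the first probe with the property in Lemma 3.1. If $\xi'$ is a miss, then (3.2) shows that $|u_j(\xi)|>\eta$ and that $u_j(\xi)$ has the sign of the miss. So $\psi(u_j)$ is a known constant near $\xi$. If $\xi'$ is a hit, then (b) contains every coefficient that affects $z_j$ near $\xi$, because $\rho_j\le\delta_j$. $\square$

**Lemma 3.3** *Consider a deterministic algorithm making at most $Q$ queries, and let $N_j$ be its number of probes of level $j$. With probability at least $9/10$, for every $j<n$ we have either $N_{j+1}=0$ or $N_j>KN_{j+1}$.*

*Proof* Fix $j<n$ and condition on the coefficients of the other levels. For $h\ge1$, let $\mathcal E_{j,h}$ be the event that at least $h$ of the first $Kh$ probes of level $j$ are fresh hits. If there are fewer than $Kh$ probes, all of them are counted.

For each of the $3^{Kh}$ words of $Kh$ outcomes, define a simulated run. Its successive probes of level $j$ are *declared* to have the outcomes in the word, whether or not these are correct. At each declared hit, it reads the true coefficients listed in Lemma 3.2(b). It answers queries by the rule in the proof of that lemma. It stops when it needs a letter beyond the end of the word, when the algorithm stops or is undefined, or after $Q$ queries. A declared hit is called fresh if it satisfies the distance condition of Definition 3.1 with respect to the earlier declared hits.

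For a fixed word, the simulation depends on the coefficients of level $j$ only through those it has read. Given its history, the unread coefficients are therefore independent and uniform. At a declared fresh hit $\xi$, none of the coefficients having nonzero weight in $z_j(\xi)$ has been read before. There are at most $2^n$ such weights, and they sum to $1$, so one of them is at least $2^{-n}$. Thus $z_j(\xi)$ has conditional density at most $2^n$, and the declaration $|u_j(\xi)|\le2\eta$ is correct with conditional probability at most $2^{n+2}\eta$.

The correctness of earlier declared hits is determined by coefficients already read. Hence the probability that the first $h$ declared fresh hits exist and are all correct is at most $(2^{n+2}\eta)^h$.

Suppose that $\mathcal E_{j,h}$ occurs, and take the word of true outcomes, padded if necessary. By Lemma 3.2, its simulation agrees with the true run up to the $h$-th fresh hit. A union bound over the words gives
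$$\Pr(\mathcal E_{j,h})\le\big(3^K2^{n+2}\eta\big)^h=(20n)^{-h}.$$
The sum of these bounds over $j<n$ and $h\ge1$ is less than $1/10$. Finally, if $N_{j+1}=h\ge1$ and $N_j\le Kh$, then $\mathcal E_{j,h}$ occurs. $\square$

**Theorem 3.1** *There is an absolute constant $C_0\ge1$ with the following property. Let $n\ge2$, $K\ge2$ and $1\le k\le K$ be integers. For every randomized algorithm making at most $kK^{n-1}$ queries, there is a $C^\infty$ map $F\in\mathcal P(n,2^{C_0n^4K})$, with totally positive Jacobian, for which the output $\hat x$ satisfies*
$$\Pr\big(\|\hat x-x^*\|\le2^{-k-4}\big)\le2/5.$$

*Proof* Take $\sigma$ of class $C^\infty$, and let $F$ be the random map constructed above. By Proposition 2.1, every realization belongs to the stated class. It suffices to bound the success probability averaged over $F$. We may therefore fix the random choices of the algorithm.

Put $\varepsilon:=2^{-k-4}$. We have $N_1\le kK^{n-1}\le Q$. By Lemma 3.3, $N_n<k$ with probability at least $9/10$.

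Now condition on all coefficients except $a_n$. Consider a successful run with $N_n<k$. Record the signs of its misses of level $n$ until it makes its first hit of level $n$ or stops. There are fewer than $2^k$ possible records. By Lemma 3.2, each record determines what happens next: either a specific probe $\xi$ of level $n$ is made, or a specific point $\hat x$ is returned.

In the first case, the probe is a hit, so $|a_n-\xi_n|\le2\eta$. In the second case, (2.5) gives $\|\hat x-\frac12a_nw\|\le\varepsilon+\eta$. In both cases $a_n$ lies in an interval of length at most $4(\varepsilon+\eta)$ determined by the record. The success probability is thus at most
$$\frac1{10}+2^{k+2}(\varepsilon+\eta)\le\frac1{10}+\frac14+\frac1{20}=\frac25.\qquad\square$$

**Remark 3.1** For $K=2$ and $k=1$, the theorem says that more than $2^{n-1}$ queries are needed for accuracy $1/32$, with $\log\kappa=O(n^4)$. The same bound holds for the stopping rule $\|F(\hat x)\|\le1/32$, since $\|\hat x-x^*\|\le\|F(\hat x)\|$.

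**Remark 3.2** Let $\tilde F(x):=F(x_1-2,\dots,x_n-2)$. Its zero lies in $[1,3]^n$ and solves the complementarity problem
$$x\ge0,\qquad\tilde F(x)\ge0,\qquad x^\top\tilde F(x)=0.$$
There is no other solution, since any two solutions satisfy $(x_i-y_i)(\tilde F_i(x)-\tilde F_i(y))\le0$ for all $i$. So Theorem 3.1 also holds for complementarity problems with uniform P-functions. It covers regularized, smoothing, homotopy and interior point methods whenever they access the function through its values and derivatives.

## 4 An optimal algorithm in fixed dimension

In this section, we match Theorem 3.1 by nested bisection. This is a classical device, used for contractions in [10,21]. We include the analysis for P-functions for completeness.

Let $F\in\mathcal P(n,\kappa)$ and $1/\kappa\le\varepsilon\le1/32$. For fixed $y\in\Re^{n-j}$, the map $v\mapsto(F_1,\dots,F_j)(v,y)$ is a uniform P-function on $\Re^j$ with modulus $1$. Denote its zero by $\varphi_j(y)$. Then
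$$\|\varphi_j(y)-\varphi_j(y')\|\le\|(F_1,\dots,F_j)(\varphi_j(y'),y)\|\le\kappa\|y-y'\|. \tag{4.1}$$
Put $R_j:=(3\kappa)^{n-j}$ and $\varepsilon_j:=\varepsilon(3\kappa^2)^{j-n}$. Let $\Delta_j:=\kappa\varepsilon_{j-1}$ for $j<n$, and $\Delta_n:=\varepsilon/2$.

**Algorithm 1** (Nested bisection, $\mathrm{Solve}_j(y)$).

1. If $j=0$, return the empty vector. Otherwise, set $[\alpha,\beta]:=[-R_j,R_j]$.
2. Set $t:=(\alpha+\beta)/2$ and $v:=\mathrm{Solve}_{j-1}(t,y)$.
3. If $F_j(v,t,y)\ge0$, set $\beta:=t$. Otherwise, set $\alpha:=t$.
4. If $\beta-\alpha\le\Delta_j$, return $(v,t)$. Otherwise, go to Step 2.

**Lemma 4.1** *If $j<n$ and $\|y\|\le R_{j+1}$, then $\mathrm{Solve}_j(y)$ is within $\varepsilon_j$ of $\varphi_j(y)$. The last coordinate returned by $\mathrm{Solve}_n$ is within $\varepsilon$ of $x_n^*$.*

*Proof* We use induction on $j$, the case $j=0$ being empty. Let $t^*$ be the last coordinate of $\varphi_j(y)$. For $j<n$, applying (4.1) with $y'=x^*_{>j}$ gives
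$$|t^*|\le1+\kappa(R_{j+1}+1)\le R_j.$$
For $j=n$, we have $|t^*|\le1=R_n$.

Define $f(t):=F_j(\varphi_{j-1}(t,y),t,y)$. Apply (1.1) to the points corresponding to $t$ and $t^*$. All products except the $j$-th vanish, so
$$(t-t^*)f(t)\ge(t-t^*)^2.$$
By induction, the value tested in Step 3 differs from $f(t)$ by at most $\kappa\varepsilon_{j-1}$. The algorithm therefore maintains
$$\alpha-\kappa\varepsilon_{j-1}\le t^*\le\beta+\kappa\varepsilon_{j-1}.$$

The returned $t$ is an endpoint of the final interval, so $|t-t^*|\le\Delta_j+\kappa\varepsilon_{j-1}$. For $j=n$, this is at most $\varepsilon$. For $j<n$, it equals $2\kappa\varepsilon_{j-1}$, and (4.1) bounds the error of $(v,t)$ by $(1+2\kappa^2)\varepsilon_{j-1}\le\varepsilon_j$. $\square$

**Theorem 4.1** *There is an absolute constant $C$ such that (1.3) holds whenever $n\ge2$, $\log\kappa\ge Cn^4$ and $1/\kappa\le\varepsilon\le1/32$. The upper bound is achieved by a deterministic algorithm that uses function values only.*

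*Proof* At each level $j<n$, Algorithm 1 makes at most $m=O(n\log\kappa)$ bisection steps per call. By induction, a call to $\mathrm{Solve}_j$ uses at most $(m+1)^j-1$ evaluations. Hence $\mathrm{Solve}_n$ uses at most $\lceil\log(4/\varepsilon)\rceil(m+1)^{n-1}$.

The class $\mathcal P(n,\kappa)$ is invariant under simultaneous permutations of variables and equations. We may therefore run the algorithm $n$ times, with each variable in turn placed last. By Lemma 4.1, this locates $x^*$ within $\varepsilon$. Since $n\le2^{n-1}$, the upper bound follows.

For the lower bound, take $C\ge64C_0^2$ and apply Theorem 3.1 with
$$K:=\Big\lfloor\frac{\log\kappa}{C_0n^4}\Big\rfloor,\qquad k:=\min\big\{K,\lfloor\log(1/\varepsilon)\rfloor-4\big\}.$$
Then $\varepsilon\le2^{-k-4}$ and $K\ge\log\kappa/(2C_0n^4)$. Since $5\le\log(1/\varepsilon)\le\log\kappa$, we also have $k\ge\log(1/\varepsilon)/(2C_0n^4)$. The claim follows from $2C_0n^4\le(32C_0)^{n-1}$. $\square$

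**Remark 4.1** For $F\in\mathcal P(n,\kappa)$ we have $\|F'(x)^{-1}\|\le1$. A Newton step therefore maps an error $r$ to an error of at most $\kappa r^2/2$, and Newton's method converges quadratically from any point within $1/\kappa$ of $x^*$. For fixed $n$ and large $\kappa$, Theorem 4.1 shows that the optimal worst-case cost of reaching this ball has order $(\log\kappa)^n$.

## 5 Explicitly given P-functions

A lower bound on queries does not exclude an algorithm that inspects the program defining $F$. In this section, we prove a hardness result that covers such algorithms.

An instance of *Sink-of-Verifiable-Line* (SVL) [1,4] consists of a string $s_0\in\{0,1\}^b$, a positive integer $\tau\le2^b$, and Boolean circuits $\mathrm{Succ}$ and $\mathrm{Ver}$. Put $s_t:=\mathrm{Succ}^t(s_0)$ for $t\le\tau$. It is promised that, for these $t$, $\mathrm{Ver}(s,t)=1$ if and only if $s=s_t$. The task is to find $s_\tau$. Bitansky, Paneth and Rosen [4] showed that SVL has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and subexponentially secure injective one-way functions exist.

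We store checkpoints of the sequence $(s_t)$ in the variables $\xi_j$. This idea comes from Bennett's pebbling strategy [3] and was used for discrete problems in [1,4,10]. Here the targets must also vary smoothly.

Set $s_t:=s_\tau$ for $t>\tau$, and identify strings with integers in $\{0,\dots,N-1\}$, where $N:=2^b$. Let $n:=b+1$ and $\eta:=1/(8N)$, and take the piecewise quintic $\sigma$. For $\xi\in\Re^n$, start from $f_n:=0$ and define, for $j=n,\dots,1$,
$$t_j:=f_j+2^{j-1},\qquad r_j:=|N\xi_j-s_{t_j}|,\qquad f_{j-1}:=\begin{cases}t_j,&r_j<1/4,\\ f_j,&r_j\ge1/4.\end{cases} \tag{5.1}$$
For $j<n$, put $\omega_j(r):=\sigma\big(8n|r-\tfrac14|-j\big)$. This function vanishes near $r=1/4$, and
$$\omega_j(r)=1\ \text{ if }\ |r-\tfrac14|\ge\tfrac18,\qquad\qquad\omega_j(r)>0\ \Longrightarrow\ \omega_i(r)=1\ \text{ for all } i<j. \tag{5.2}$$
Given $p\in[b]$, let $z_n$ be the $p$-th bit of $s_{t_n}=s_\tau$, and let
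$$z_j(\xi):=\frac{s_{t_j}}N\,\Omega_j,\qquad\Omega_j:=\prod_{i>j}\omega_j(r_i)\qquad(j<n). \tag{5.3}$$
We also set $\Omega_n:=1$.

**Lemma 5.1** *These data are $\ell$-admissible for some $\ell=O(n^2)$. The corresponding map $g$ and its Jacobian can be evaluated exactly at rational points, in time polynomial in the sizes of the point and the SVL instance.*

*Proof* Clearly $z_j$ takes values in $[0,1]$ and depends only on $\xi_{>j}$. If $r_i\ne1/4$ for all $i>j$, then $t_j,\dots,t_n$ are locally constant. Since $\omega_j$ is constant near $0$, the function $z_j$ is then locally $C^2$, with first and second partial derivatives of size $O(n^2N^2)$. Otherwise, take the largest $i>j$ with $r_i=1/4$. Then $t_i$ is locally constant, so $\omega_j(r_i)$, and hence $z_j$, vanishes nearby. This proves admissibility.

To evaluate $g$, we first follow (5.1) downwards. At index $j$, round $N\xi_j$ to a nearest integer and use $\mathrm{Ver}$ to test whether it equals $s_{t_j}$. If it does, then $s_{t_j}$ and $r_j$ are known. If it does not, then $r_j\ge1/2$, which determines $f_{j-1}$ and makes all factors $\omega_i(r_j)$ equal to $1$. Thus all $t_j$ and $\Omega_j$ can be computed.

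Next, we compute $g_1,\dots,g_n$ in this order. Once we meet an index $i$ with $|u_i|\ge\eta$, Lemma 2.2(ii) shows that $g_j=\xi_j$ near $\xi$ for all $j>i$. So suppose that $|u_i|<\eta$ for all $i<j$. We need $z_j$ and its gradient. If $\Omega_j=0$, both vanish, because $z_j$ is nonnegative. If $\Omega_j>0$, it suffices to find $s_{t_j}$, and there are three cases.

*Case 1: the test at index $j$ succeeded.* Then $s_{t_j}$ is already known.

*Case 2: $j=1$.* The index $f_1=t_1-1$ is either $0$ or some $t_i$ with $r_i<1/4$. Hence $s_{t_1-1}$ is known, and $s_{t_1}$ is obtained with at most one call to $\mathrm{Succ}$.

*Case 3: $j\ge2$ and $r_j\ge1/2$.* We claim that $r_i<1/8$ for all $i<j$, and argue by downward induction. Consider a factor $\omega_i(r_k)$ of $\Omega_i$. By (5.2), it equals $1$ for $k>j$ because $\Omega_j>0$, for $k=j$ because $r_j\ge1/2$, and for $i<k<j$ by the induction hypothesis. Thus $z_i=s_{t_i}/N$ and $r_i=N|u_i|<1/8$, as claimed. Now (5.1) gives
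$$t_1=f_j+2^{j-2}+\dots+1=t_j-1.$$
So rounding $N\xi_1$ yields $s_{t_j-1}$, and $s_{t_j}$ is again obtained with at most one call to $\mathrm{Succ}$.

By Lemma 2.2(ii), at most one of the numbers $\sigma(q_j)$ lies strictly between $0$ and $1$. The recursion (2.2) therefore produces only rational numbers of polynomial length. Finally, the Jacobian is computed from $Lg'=U$. $\square$

**Theorem 5.1** *Given an SVL instance on $b$-bit strings that satisfies the promise, and an index $p\in[b]$, one can construct in polynomial time a program for a map $F\in\mathcal P(n,2^{O(n^4)})$, where $n=b+1$, such that:*

(i) *the program evaluates $F$ and $F'$ exactly at rational points in polynomial time;*

(ii) *$F'(x)$ is totally positive for every $x$;*

(iii) *any point within $1/32$ of the zero of $F$ determines the $p$-th bit of $s_\tau$.*

*Consequently, a polynomial-time algorithm that locates the zeros of such maps within $1/32$ would solve SVL in polynomial time.*

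*Proof* Define $F$ by (2.4). Its membership in the class and Items (i) and (ii) follow from Lemma 5.1 and Proposition 2.1. If $\|\hat x-x^*\|\le1/32$, then (2.5) and $\eta\le1/16$ give $\|\hat x-\frac12z_nw\|<1/4$. Hence $z_n=1$ if and only if $\|\hat x\|>1/4$, which proves (iii). Taking $p=1,\dots,b$ recovers $s_\tau$. $\square$

## 6 Conclusion

We have shown that the uniform P-function property, even combined with smoothness and a totally positive Jacobian, does not allow (1.2) to be solved with a number of evaluations polynomial in $n$ and $\log\kappa$. In the parameter range of Theorem 4.1, nested bisection is optimal up to a factor depending only on $n$. Any bound polynomial in these parameters for a method such as that of [13] must therefore use further structure, for example the sign pattern of the Jacobian or the algebraic form of the equations.

The hard maps are not polynomial, and their condition numbers are exponentially large, although of polynomial bit length. Our results give no lower bound for multilinear systems with $\mathcal M$-tensors themselves, for linear complementarity problems with P-matrices, or for unique sink orientations of cubes. They also leave open whether a number of evaluations polynomial in $n$, $\kappa$ and $\log(1/\varepsilon)$ suffices for $\kappa$-Lipschitz uniform P-functions when no Lipschitz bound on the Jacobian is assumed.
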